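\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SST}{\mathcal{C}}
\newcommand{\Mh}{\widehat M}
\newcommand{\pih}{\widehat\pi}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Transitivity at the Parametric Rate:\\
Efficient Minimax Estimation by Choice of Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong stochastic transitivity (SST) is a nonparametric model for pairwise comparisons that contains the Bradley--Terry--Luce (BTL) and Thurstone models. From $n\le d^2$ uniformly sampled comparisons of $d$ items, an exponential-time method estimates the win probabilities with mean squared error $d/n$, up to logarithms. The best published polynomial-time rate is $(d/n)^{5/6}$, and a gap is conjectured to be unavoidable. We show that there is no gap when the pairs may be chosen. We construct a non-adaptive random comparison graph and a polynomial-time estimator whose error is $O(d/n+\log^4 n/\sqrt n)$. For $n\le d^2/\log^8 d$ this is within a constant factor of the best possible error, even against procedures that choose pairs adaptively, have unlimited time, and know that the BTL model holds. The result is stable under misspecification. It rests on an oracle inequality that holds for every matrix and competes with all matrices of bounded variation in an unknown ordering. For that larger class we prove, under the planted clique conjecture, that the complete graph and all other designs without heavily repeated pairs are suboptimal by a polynomial factor for efficient estimators.
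\end{abstract}

\section{Introduction}

Tournaments, consumer surveys and crowdsourced evaluations all produce noisy comparisons between pairs of items. Whoever collects such data makes two decisions: which model to fit, and which pairs to compare. Shah et al.~\cite{source} studied the second decision for parametric models, in which each of $d$ items has a score and win probabilities are a known function of score differences. With $n$ comparisons the minimax prediction error is of order $d/n$, maximum likelihood attains it, and evenly spread designs such as the complete graph are optimal. They asked what happens in nonparametric models, whether adaptive sampling helps, and how misspecification interacts with the topology.

The principal nonparametric model has since been strong stochastic transitivity. It assumes only that the items can be ordered so that a better item does at least as well against every opponent. Statistically this freedom is almost free. Computationally it has been an obstacle for a decade, because the ordering is unknown and no efficient method has been found to attain the minimax rate. Work on this obstacle has kept the evenly spread design that is optimal for parametric models. In this paper we show that a different design removes it.

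\subsection{Some past work}

For parametric models, the role of the graph is described by its Laplacian spectrum and its effective resistances; see~\cite{source,hos} and, for recent entrywise bounds,~\cite{hlx,ym}.

The estimation of SST matrices was taken up by Chatterjee~\cite{chatterjee} and Shah et al.~\cite{sbgw}. In this paragraph we take uniform sampling with $d\le n\le d^2$ and ignore logarithms. The minimax rate is $d/n$ and is attained by least squares over all $d!$ orderings~\cite{sbgw,mpw}. Singular value thresholding attains $(d/n)^{1/2}$~\cite{sbgw}. Mao, Pananjady and Wainwright~\cite{mpw} obtained $(d/n)^{3/4}$ in polynomial time. Liu and Moitra~\cite{lm} reached the exponent $5/6$ with $n=d^{2+o(1)}$, and Pilliat, Carpentier and Verzelen~\cite{pcv} reached it throughout the range. Optimal efficient methods exist for special cases, such as matrices taking boundedly many values~\cite{gcv}. For the full class a statistical-computational gap is conjectured; see the survey~\cite{cv}.

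The closest work on topology is that of Pananjady et al.~\cite{pmmwc}. They showed that most sparse graphs permit consistent estimation under SST only if items are assigned to vertices at random. With such randomization they obtained efficient rates governed by the degree sequence, of order $(d/n)^{1/2}$ for regular graphs. Our design is randomized in the same spirit, but its edge multiplicities are very uneven.

Several of our ingredients are borrowed. Classifying all vertices against a small random sample is a standard device in property testing~\cite{ggr}, and it is used in community detection with adaptive sampling~\cite{yp}. We divide the budget among resolutions as in multilevel Monte Carlo~\cite{giles}. Our matching costs are variants of Scheff\'e tests~\cite{dl}, and we merge resolutions in the manner of Lepski~\cite{lepski}. Ranking followed by isotonic regression is the scheme of~\cite{sbw,mpw}, and total variation along an estimated ordering appears in~\cite{pc}.

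\subsection{Our contributions}

We answer three questions.

\begin{itemize}
\item Can the minimax rate under SST be attained in polynomial time?
\begin{itemize}
\item Yes, if the pairs may be chosen (Theorem~\ref{thm:sst}). To our knowledge this is the first efficient procedure, under any design, that is minimax up to logarithms over the whole class and the whole range $d\le n\le d^2$. For $n\le d^2/\log^8d$ its error is $O(d/n)$, with no logarithmic factor. In that range adaptive sampling, unlimited computation and a correct parametric model together improve the worst-case error by at most a constant.
\end{itemize}
\item What if the preferences are not transitive?
\begin{itemize}
\item The same idea gives an oracle inequality for every matrix (Theorem~\ref{thm:oracle}). The estimator competes with every matrix whose rows and columns can be arranged along short paths, and it needs no knowledge of that matrix.
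\end{itemize}
\item Is an uneven topology necessary?
\begin{itemize}
\item For the guarantee of Theorem~\ref{thm:oracle} it is, assuming the planted clique conjecture (Theorem~\ref{thm:hard}). With the budget of a round robin, our design has error $d^{-1}$ up to logarithms on the class of bounded variation. The round robin itself admits no efficient estimator with error $d^{-1/2-\delta}$ on that class.
\end{itemize}
\end{itemize}

We do not settle the conjectured gap for SST under uniform sampling. We show that any such gap is a property of the sampling scheme.

\paragraph{Notation:}
Norms and inner products are \emph{normalized}. For vectors or matrices, $\ip uv$ is the average of the entrywise products, $\|u\|^2=\ip uu$, and $\|u\|_1$ is the average absolute entry. Thus $\|M\|^2$ is the squared Frobenius norm divided by the number of entries. We write $M_i$ for row $i$ and $M_{\cdot j}$ for column $j$. Inequalities between vectors are entrywise, and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. Throughout, $\Lambda=\log n$.

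\section{Problem formulation}

\subsection{Generative models for comparisons}

There are $d\ge2$ items. A \emph{comparison matrix} is a matrix $M\in[0,1]^{d\times d}$ with $M_{ij}+M_{ji}=1$. Each time $i$ is compared with $j$, it wins with probability $M^*_{ij}$, independently of everything else. Comparing an item with itself means tossing a fair coin. The loss of an estimate $\Mh$ is $\|\Mh-M^*\|^2$.

\paragraph{Strong stochastic transitivity:}
An ordering $\pi$ lists the items as $\pi(1),\dots,\pi(d)$, weakest first. Let $\SST(\pi)$ be the polytope of comparison matrices satisfying
\[
M_{\pi(1)}\le M_{\pi(2)}\le\dots\le M_{\pi(d)} .
\]
The SST class is $\SST=\bigcup_\pi\SST(\pi)$. It contains every comparison matrix $M_{ij}=F(w_i-w_j)$ with $F$ nondecreasing. The logistic function gives the BTL model, the normal distribution function gives the Thurstone model, and a step at zero gives noisy sorting~\cite{bm}.

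\paragraph{Bounded variation in an unknown ordering:}
For any real $d\times d$ matrix $A$, define
\[
V(A)=\max\Big\{\min_\pi\sum_{r<d}\|A_{\pi(r+1)}-A_{\pi(r)}\|_1,\ \
\min_\pi\sum_{r<d}\|A_{\cdot\pi(r+1)}-A_{\cdot\pi(r)}\|_1\Big\}.
\]
If $A$ has entries in $[0,1]$, and both its rows and its columns form chains in the entrywise order, then the sums telescope and $V(A)\le1$. In particular $V\le 1$ on $\SST$. Bounded variation also allows intransitivity. For example, a population of boundedly many types has $V=O(1)$ whatever cycles the types form.

\subsection{Designs and procedures}

A \emph{procedure} with budget $n$ makes at most $n$ comparisons and returns an estimate. As in~\cite{source}, a pair may be compared many times, so that the comparison graph is weighted. A procedure is \emph{non-adaptive} if the whole graph is drawn, possibly at random, before any outcome is seen. An adaptive procedure may choose each pair using the earlier outcomes. Expectations include all randomness of the procedure.

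\section{Bounds on the minimax risk}

\subsection{Minimax rates under strong stochastic transitivity}

\begin{theorem}[Minimax rates in polynomial time]\label{thm:sst}
Let $n\ge d$.
\begin{enumerate}
\item[(a)] If $n\le d^4$, then every procedure $\widetilde M$ with budget $n$, adaptive or not, satisfies
\[
\sup_{M^*\in\SST}\E\|\widetilde M-M^*\|^2\ \ge\ c\Big(\frac dn+\frac1{\sqrt n}\Big).
\]
The lower bound $cd/n$ already holds over BTL matrices with scores in $[-1,1]$.
\item[(b)] There is a non-adaptive procedure with budget $n$, running in time polynomial in $n$, that returns an ordering $\pih$ and a matrix $\Mh\in\SST(\pih)$ with the following property. For every comparison matrix $M^*$, every ordering $\pi$ and every $A\in\SST(\pi)$,
\begin{equation}\label{eq:main}
\E\|\Mh-M^*\|^2\ \le\ C\Big(\frac dn+\frac{\log^4n}{\sqrt n}+\|M^*-A\|^2\log^2n\Big).
\end{equation}
The same bound holds for the expectation of the ranking loss
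\[
\mathcal L=\frac1d\sum_{r=1}^d\|A_{\pih(r)}-A_{\pi(r)}\|^2 .
\]
\end{enumerate}
\end{theorem}

The procedure is described in Section~\ref{sec:topology}, and the proof is in Appendix~\ref{app:sst}.

When $M^*\in\SST$, the last term of~\eqref{eq:main} can be dropped. The two parts then match up to a constant for $d\le n\le d^2/\log^8d$, and up to $\log^4n$ for $d\le n\le d^4$. In the first range an error of $\delta$ costs order $1/\delta$ comparisons per item, exactly as in the parametric models. The guarantee of~\cite{pcv} for uniform sampling needs order $\delta^{-6/5}$ comparisons per item, times logarithms.

\subsection{Extension to arbitrary matrices}

The main tool behind Theorem~\ref{thm:sst} uses neither monotonicity nor skew-symmetry. We state it for an arbitrary $M^*\in[0,1]^{d\times d}$. A \emph{query} of the entry $(i,j)$ returns an independent $[0,1]$-valued variable with mean $M^*_{ij}$, so bounded cardinal responses are covered too.

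\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $d\le n\le d^2$. There is a non-adaptive procedure with at most $n$ queries, running in time polynomial in $n$, whose output $\Mh\in[0,1]^{d\times d}$ satisfies, for every $M^*\in[0,1]^{d\times d}$,
\[
\E\|\Mh-M^*\|^2\ \le\ C\inf_{A\in\mathbb R^{d\times d}}
\Big\{\|M^*-A\|^2\log^2n+\Big(\frac dn+\frac{V(A)}{\sqrt n}\Big)\log^4n\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. We note two consequences outside ranking.

First, a square matrix that is monotone after separate unknown permutations of its rows and columns has $V\le1$. This is the crowdsourcing model of~\cite{mpw}, and it is therefore estimated efficiently at the rate $d/n$, up to logarithms.

Second, suppose $M^*_{ij}=f(u_i,u_j)$, where the $u_i\in[0,1]$ are unknown and $f$ is $\alpha$-H\"older with $\alpha\le1$. Rounding the $u_i$ to a grid of $k$ points gives a matrix $A$ with $\|M^*-A\|^2=O(k^{-2\alpha})$ and $V(A)=O(k^{1-\alpha})$. The best $k$ yields the rate $d/n+n^{-\alpha/(1+\alpha)}$, up to logarithms. At $n=d^2$ this is the minimax rate for graphon estimation~\cite{glz}, for which there is evidence of a computational barrier when each pair is observed once~\cite{lg}.

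\section{Role of graph topology}\label{sec:topology}

\subsection{A multiscale anchor design}\label{sec:design}

The idea is as follows, ignoring logarithms and taking $V(M^*)\le1$. Draw $K$ random rows and $K$ random columns, called \emph{anchors}. With $n$ queries, every entry of the anchor submatrix can be measured to accuracy $\eps\approx K/\sqrt n$. No ordering is needed for this. A typical row is within $1/K$ of some anchor row in $\|\cdot\|_1$, so the two differ by more than $\eps$ on at most a fraction $1/(K\eps)$ of their entries. An error of order $\eps$ on those entries costs $\eps/K\approx1/\sqrt n$, \emph{whatever the value of $K$}. Larger errors on those entries can be corrected using more anchors, measured less accurately. We therefore use all dyadic values of $K$ at once. At each scale a row has only to choose among $K$ known candidates, and this choice costs $d/n$.

We now define the procedure of Theorem~\ref{thm:oracle}. Let $C_0$ be a large constant. If $n<C_0d\Lambda^4$, the constant matrix $1/2$ satisfies the theorem, so assume otherwise. Put
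\[
N=\Big\lfloor\frac{n}{3\lceil\log_2n\rceil}\Big\rfloor,\qquad
J=\lfloor\log_4N\rfloor,\qquad q=\lfloor N/d\rfloor,\qquad
\eps_k=2^{k-J}\sqrt{2\Lambda}.
\]
The next two steps are carried out independently at each level $k=0,\dots,J$, with $K=2^k$ and $\eps=\eps_k$.

\paragraph{Queries:}
Draw $a_1,\dots,a_K,b_1,\dots,b_K$ independently and uniformly from $[d]$.
\begin{itemize}
\item Query each entry $(a_s,b_t)$ exactly $4^{J-k}$ times. Let $G_{st}$ be the average response.
\item For each row $i$, draw $t_1,\dots,t_q$ independently and uniformly from $[K]$, and query the entries $(i,b_{t_l})$. From the responses $Y_l$ form $\widehat x_i=\frac Kq\sum_lY_le_{t_l}\in\mathbb R^K$, where $e_t$ is a standard basis vector.
\item Do the same for each column, against the row anchors $a_s$.
\end{itemize}
Each level uses at most $3N$ queries, so the total is at most $n$.

\paragraph{Matching to anchors:}
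For $s,s'\in[K]$ define a test vector $w^{ss'}$, and for $i\in[d]$ define a cost, by
\begin{align*}
w^{ss'}_t&=\operatorname{sign}(G_{s't}-G_{st})\,\mathbf 1\{|G_{s't}-G_{st}|>6\eps\},\\
\operatorname{cost}(i,s)&=\max_{s'\in[K]}\ \eps\big(\ip{w^{ss'}}{\widehat x_i-G_s}-3\eps\|w^{ss'}\|_1\big).
\end{align*}
Let $B=\min\{d,\lceil4\Lambda d/K\rceil\}$. Among the maps $\phi:[d]\to[K]$ that take each value at most $2B$ times, choose one minimizing $\sum_i\operatorname{cost}(i,\phi(i))$. This is a feasible minimum-cost flow problem. Obtain $\psi:[d]\to[K]$ for the columns in the same way, using $G^T$. The estimate at this level is
\[
M^{(k)}_{ij}=G_{\phi(i)\psi(j)} .
\]

\paragraph{Merging the levels:}
Set $\Mh^{(J)}=M^{(J)}$. For $k=J-1,\dots,0$, let $\Mh^{(k)}_{ij}$ be the point nearest to $M^{(k)}_{ij}$ in the interval
\[
\big[\Mh^{(k+1)}_{ij}-54\eps_k,\ \Mh^{(k+1)}_{ij}+54\eps_k\big].
\]
Return $\Mh=\Mh^{(0)}$. Its entries lie in $[0,1]$, and every step takes polynomial time.

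\subsection{From anchors to a ranking}\label{sec:ranking}

To remove the logarithms from the term $d/n$, we use the multiscale design only on a random core, and then rank every item against that core. If $n<C_0d$, any output satisfies Theorem~\ref{thm:sst}(b), so assume otherwise. In this subsection and in Appendix~\ref{app:sstupper}, put
\[
K=\lceil\sqrt n\,\rceil,\qquad N=\lfloor n/3\rfloor,\qquad q=\lfloor N/d\rfloor .
\]
Draw items $\alpha_1,\dots,\alpha_K,\beta_1,\dots,\beta_K$ independently and uniformly.

\begin{enumerate}
\item Estimate the $K\times K$ matrix $(M^*_{\alpha_s\beta_t})$ by Theorem~\ref{thm:oracle}, with budget $N$. Sort each column of the estimate separately, in increasing order. The rows of the resulting matrix $T$ form a chain $T_1\le\dots\le T_K$.
\item For each item $i$, draw $t_1,\dots,t_q$ independently and uniformly from $[K]$, and compare $i$ with each $\beta_{t_l}$. With $Y_l$ indicating a win, let $\chi(i)$ minimize $\sum_l(Y_l-T_{s,t_l})^2$ over $s\in[K]$. Let $\pih$ list the items in increasing order of $\chi$.
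\item Compare $N$ independent uniform pairs from $[d]^2$. Let $\Mh$ be a least squares fit to these outcomes over $\SST(\pih)$, which is a convex quadratic program.
\end{enumerate}

No choice of pair depends on an outcome, so the procedure is non-adaptive.

\subsection{Heavy edges are necessary for the oracle inequality}

The planted clique conjecture is the following statement. For no fixed $\delta'\in(0,1/2)$ is there a randomized polynomial-time test that distinguishes, with both error probabilities tending to zero, the random graph $G(D,1/2)$ from the same graph with a clique planted on $\lfloor D^{1/2-\delta'}\rfloor$ random vertices.

\begin{theorem}[Hardness for designs with light edges]\label{thm:hard}
Assume the planted clique conjecture, and fix $\delta\in(0,1/2)$. Let $\ell=\ell(d)$ be a positive integer, polynomially bounded and computable in polynomial time. No procedure, adaptive or not, that runs in time polynomial in $d$ and compares each pair at most $\ell$ times satisfies
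\[
\sup_{M^*:\,V(M^*)\le1}\E\|\Mh-M^*\|^2\le\ell^{-2}d^{-1/2-\delta}
\]
for all large $d$. The supremum is over comparison matrices.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Take $n=\binom d2$, so that Theorem~\ref{thm:oracle} gives error $O(\log^4d/d)$ on this class. The case $\ell=1$ shows that the complete graph, which has the same budget, loses a factor of nearly $\sqrt d$ for efficient estimators. No efficient procedure with multiplicities at most $d^{1/4-\delta}$ reaches even the error $d^{-1+\delta}$. The hard matrices in the proof are not SST.

\section{Conclusions}

For parametric models, the comparison graph determines the statistical error. For nonparametric models it also affects what can be computed. A graph with nested scales of repetition makes the minimax rate under strong stochastic transitivity attainable in polynomial time. Over nearly the whole range $d\le n\le d^2$, that rate equals the parametric one up to a constant, and adaptivity cannot improve its order.

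Our design needs repeated comparisons of a pair to be independent, as they are in the usual models when the judges are drawn afresh. It does not apply when errors persist under repetition. It would be interesting to determine the smallest maximum multiplicity that suffices under SST. The conjectured gap for uniform sampling is one end of that question. The logarithmic factors multiplying $1/\sqrt n$ and the misspecification error also remain to be sharpened.

\appendix

\section{Proof of Theorem~\ref{thm:sst}}\label{app:sst}

The standard inequalities (T1)--(T4) used below are stated in Appendix~\ref{app:tools}. The upper bound uses Theorem~\ref{thm:oracle}, whose proof does not depend on this appendix.

\subsection{Lower bound}

We use Assouad's method in a form that allows adaptive sampling.

\begin{lemma}\label{lem:assouad}
Let $M^\theta$, for $\theta\in\{\pm1\}^m$, be comparison matrices with entries in $[1/4,3/4]$. Let $\gamma>0$ satisfy $24n\gamma^2\le m$, and assume the following.
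\begin{enumerate}
\item[(i)] Flipping one coordinate of $\theta$ changes each entry by at most $\gamma$, and each entry depends on at most two coordinates.
\item[(ii)] There are disjoint sets of entries $S_1,\dots,S_m$, each of size at least $d^2/(16m)$, such that every entry in $S_u$ depends only on $\theta_u$ and changes by at least $\gamma/2$ when $\theta_u$ is flipped.
\end{enumerate}
Then every procedure with budget $n$ has $\max_\theta\E_\theta\|\widetilde M-M^\theta\|^2\ge c\gamma^2$.
\end{lemma}

\begin{proof}
Let $P_\theta$ be the law of the whole transcript, and let $\theta^u$ be $\theta$ with coordinate $u$ flipped. Two Bernoulli laws with parameters in $[1/4,3/4]$ at distance at most $\gamma$ have Kullback--Leibler divergence at most $6\gamma^2$. The chain rule and (i) give $\sum_uD_{\rm KL}(P_\theta\|P_{\theta^u})\le12n\gamma^2$ for every $\theta$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_\theta$ and $P_{\theta^u}$, averaged over $u$, is at most $\sqrt{6n\gamma^2/m}\le1/2$. So if $\theta$ is uniform, any estimator of $\theta$ errs on at least $m/4$ coordinates in expectation.

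Estimate $\theta_u$ by the sign whose matrix is closer to $\widetilde M$ on $S_u$. By (ii), each error contributes at least $(\gamma/4)^2/(16m)$ to the loss.
\end{proof}

For the term $d/n$, take $m=\lfloor d/2\rfloor$ and $\gamma^2=m/(24n)\le1/48$. Use the BTL model with scores $w_u=2\gamma\theta_u$ for $u\le m$ and $w_u=0$ otherwise, and put $S_u=\{(u,j):j>m\}$. The entries lie in $[1/4,3/4]$, the logistic function is $1/4$-Lipschitz, and a flip changes the entries in $S_u$ by $\tanh\gamma\ge\gamma/2$. The lemma gives the bound $cd/n$.

For the term $1/\sqrt n$, let $k=\max\{2,\lfloor n^{1/4}\rfloor\}\le d$. Split the items into $k$ groups of size at least $d/(2k)$. Put $m=\binom k2\ge k^2/4$ and $\gamma=1/(40k)$. Since $n\le16k^4$, we have $24n\gamma^2\le m$. Let entries within a group equal $1/2$. For $g<g'$, let an item of group $g'$ beat an item of group $g$ with probability
\[
\frac12+\frac{g'-g}{4k}+\frac\gamma2\,\theta_{gg'},
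\]
and let $S_{gg'}$ be this block of entries. These matrices are SST because $\gamma\le1/(4k)$. The lemma gives the bound $c/k^2\gtrsim1/\sqrt n$. \qed

\subsection{Upper bound}\label{app:sstupper}

We need two facts about least squares, which are proved at the end of this section.

\begin{lemma}[Least squares over a chain]\label{lem:chain}
Let $T_1\le\dots\le T_K$ and $x$ be vectors in $[0,1]^K$. Let $(t_l,Y_l)$, for $l\in[q]$, be i.i.d., with $t_l$ uniform on $[K]$, $Y_l\in[0,1]$ and $\E[Y_l\mid t_l]=x_{t_l}$. If $\widehat s$ minimizes $\sum_l(Y_l-T_{s,t_l})^2$, then
\[
\E\|T_{\widehat s}-x\|^2\lesssim\min_s\|T_s-x\|^2+1/q .
\]
\end{lemma}

\begin{lemma}[Least squares with a given ordering]\label{lem:iso}
For any fixed ordering $\sigma$ and any comparison matrix $M^*$, a least squares fit $\Mh$ over $\SST(\sigma)$ from $N\ge2$ independent uniform pairs satisfies
\[
\E\|\Mh-M^*\|^2\le\min_{A'\in\SST(\sigma)}\|A'-M^*\|^2+C\,\frac{\log^{3/2}N}{\sqrt N}.
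\]
\end{lemma}

We also use the rearrangement inequality: sorting two real vectors in increasing order does not increase their Euclidean distance.

Fix $A\in\SST(\pi)$, and write
\[
\rho=\|M^*-A\|,\qquad\Gamma=\Lambda^2\rho^2+\frac{\Lambda^4}{\sqrt n},\qquad
x_i=(M^*_{i\beta_t})_{t\in[K]},\qquad z_i=(A_{i\beta_t})_{t\in[K]} .
\]
Then $z_{\pi(1)}\le\dots\le z_{\pi(d)}$ and $\E\,d^{-1}\sum_i\|x_i-z_i\|^2=\rho^2$. All the losses below are at most $1$, so events of probability $O(1/n)$ can be ignored.

\paragraph{The sorted core is accurate:}
Let $Z=(A_{\alpha_s\beta_t})$. Its rows and its columns form chains, so $V(Z)\le1$. Its expected squared distance from $(M^*_{\alpha_s\beta_t})$ is $\rho^2$. Since $K\le N\le K^2$, Theorem~\ref{thm:oracle} applies conditionally on $\alpha$ and $\beta$. It shows that the unsorted estimate in step~1 has expected squared distance $O(\Gamma)$ from $Z$.

Let $Z^\uparrow$ be obtained by sorting each column of $Z$. Because the rows of $Z$ form a chain, $Z^\uparrow$ consists of the same rows $z_{\alpha_s}$ in a different order. Rearrangement, applied in each column, gives
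\begin{equation}\label{eq:core}
\E\|T-Z^\uparrow\|^2\lesssim\Gamma .
\end{equation}

\paragraph{Items are close to rows of $T$ on average:}
We may write $\alpha_s=\pi(\lceil dU_s\rceil)$ with $U_s$ independent and uniform on $(0,1]$. Cut $(0,1]$ into $m=\lfloor K/(32\Lambda)\rfloor$ equal intervals. By (T1), except with probability $mn^{-4}$, each interval contains at least $K/(2m)$ of the points $U_s$.

On this event, draw an auxiliary uniform $U$ and set $i=\pi(\lceil dU\rceil)$. Choose $s$ uniformly among the indices for which $U_s$ lies in the interval containing $U$. Then $i$ is uniform on $[d]$, and each value of $s$ has probability at most $2/K$. The map $u\mapsto z_{\pi(\lceil du\rceil)}$ is nondecreasing with values in $[0,1]^K$, so its $\|\cdot\|_1$-diameters on the $m$ intervals sum to at most $1$. Hence $\|z_i-z_{\alpha_s}\|^2\le\|z_i-z_{\alpha_s}\|_1$ has mean at most $1/m$. Comparing $z_i$ with the row of $T$ at the position of $z_{\alpha_s}$ in $Z^\uparrow$, we obtain
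\[
\frac1d\sum_i\min_{s'}\|z_i-T_{s'}\|^2\le\frac2m+4\|T-Z^\uparrow\|^2 .
\]
Now apply Lemma~\ref{lem:chain} to each $x_i$, conditionally on $\alpha$, $\beta$ and step~1. With~\eqref{eq:core} and the triangle inequality, this gives
\begin{equation}\label{eq:match}
\E\,\frac1d\sum_i\|T_{\chi(i)}-z_i\|^2\lesssim\Gamma+\frac dn .
\end{equation}

\paragraph{Bounding the ranking loss:}
Both $r\mapsto T_{\chi(\pih(r))}$ and $r\mapsto z_{\pi(r)}$ are nondecreasing in every coordinate. By rearrangement,
\[
\sum_r\|T_{\chi(\pih(r))}-z_{\pi(r)}\|^2\le\sum_i\|T_{\chi(i)}-z_i\|^2 ,
\]
and therefore
\[
\sum_r\|z_{\pih(r)}-z_{\pi(r)}\|^2\le4\sum_i\|T_{\chi(i)}-z_i\|^2 .
\]
By (T1), except with probability $d^2n^{-5}$, all pairs of items satisfy
\[
\|A_i-A_{i'}\|^2\le2\|z_i-z_{i'}\|^2+40\Lambda/K .
\]
Together with~\eqref{eq:match}, these bounds give $\E\mathcal L\lesssim\Gamma+d/n$.

\paragraph{Bounding the estimation error:}
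Define $A'\in\SST(\pih)$ by $A'_{\pih(r)\pih(r')}=A_{\pi(r)\pi(r')}$. Changing the row index and then the column index, and using skew-symmetry for the second change, gives $\|A'-A\|\le2\sqrt{\mathcal L}$. The data of step~3 are independent of $\pih$. So Lemma~\ref{lem:iso} yields
\[
\E\|\Mh-M^*\|^2\le8\,\E\mathcal L+2\rho^2+C\Lambda^{3/2}/\sqrt n\lesssim\Gamma+d/n,
\]
which is~\eqref{eq:main}. \qed

\paragraph{Proof of Lemma~\ref{lem:chain}:}
Let $s^*$ minimize $\|T_s-x\|$, with minimum value $b$. For $r\ge q^{-1/2}$, the indices with $\|T_s-T_{s^*}\|\le r$ form an interval $[s_-,s_+]$. The vector $H=T_{s_+}-T_{s_-}$ has entries in $[0,1]$ and $\|H\|\le2r$. Let $W(r)$ be the maximum, over this interval, of the absolute difference between the empirical and expected values of $(Y-T_{s,t})^2-(Y-T_{s^*,t})^2$.

Write $\|v\|_q^2=q^{-1}\sum_lv_{t_l}^2$. Increments along the chain are nonnegative, so squared distances in this seminorm are superadditive. The interval can therefore be covered by $1+\|H\|_q^2/u^2$ balls of radius $u$, and by one ball when $u\ge\|H\|_q$. The entropy integral is thus $O(\|H\|_q)$. By (T3) and (T4),
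\[
\E W(r)^4\lesssim\frac{\E\|H\|_q^4}{q^2}\le\frac{\|H\|^4+\|H\|^2/q}{q^2}\lesssim\frac{r^4}{q^2}.
\]

Put $r_0=\max\{8b,q^{-1/2}\}$, and suppose that $r/2<\|T_{\widehat s}-T_{s^*}\|\le r$ for some $r\ge r_0$. The expected excess loss of $\widehat s$ over $s^*$ is then at least $(r/2-b)^2-b^2\ge r^2/8$, while its empirical excess loss is at most zero. So $W(r)\ge r^2/8$, which has probability $O(q^{-2}r^{-4})$ by Markov's inequality. Summing over $r=2^jr_0$ gives
\[
\E\|T_{\widehat s}-T_{s^*}\|^2\lesssim r_0^2+\frac1{q^2r_0^2}\lesssim b^2+\frac1q .
\]
The triangle inequality finishes the proof. \qed

\paragraph{Proof of Lemma~\ref{lem:iso}:}
Bounds of this type are standard, and we give a short proof. We may assume that $N$ is large. By the optimality of $\Mh$ and (T3), the expected excess risk is at most a constant times
\[
\E\sup_{F\in\SST(\sigma)}\Big|\frac1N\sum_l\xi_lF_{i_lj_l}\Big|,
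\]
where $(i_l,j_l)$ are the sampled pairs and the $\xi_l$ are random signs. Identify the pairs with the cells of a $d\times d$ grid on $[0,1)^2$, ordered by $\sigma$ with the column axis reversed, and generate the sample from uniform points of the square. Since $F=\int_0^1\mathbf 1\{F>u\}\,du$, it suffices to treat indicators of upper sets $S$.

Choose $h$ with $4^h\le N/\log N<4^{h+1}$. Among the half-open dyadic squares of side $2^{-g}$, at most one on each increasing diagonal meets both $S$ and its complement. So there are at most $2^{g+1}$ such squares. It follows that $S$ is a disjoint union of at most $2^{g+2}$ squares of side $2^{-g}$ for each $g\le h$, and of a remainder covered by $2^{h+1}$ squares of side $2^{-h}$.

By (T2) and a union bound, two properties hold with probability at least $1-1/N$. Every dyadic square of side $2^{-g}$ with $g\le h$ has a sum of signs of size $O(2^{-g}\sqrt{N\log N})$. Every dyadic square of side $2^{-h}$ contains $O(\log N)$ points. On this event the sum of the signs over any upper set has size
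\[
O\big((h+1)\sqrt{N\log N}+2^h\log N\big)=O\big(\sqrt N\log^{3/2}N\big).
\]
Dividing by $N$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

We use the notation of Section~\ref{sec:design}. Fix a matrix $A$, and put
\[
R=M^*-A,\qquad\Delta=\|R\|^2+\Lambda^2\Big(\frac{V(A)}{\sqrt n}+\frac dn\Big),\qquad\eta=\frac{10\Lambda}q .
\]
At every level the parameters satisfy
\begin{equation}\label{eq:params}
K\le\sqrt n\le d,\qquad\frac{2B}d\le\frac{10\Lambda}K,\qquad
\frac\eps K\lesssim\frac\Lambda{\sqrt n}\le\frac{\Lambda d}n,\qquad
\eta\lesssim\frac{\Lambda^2d}n .
\end{equation}

\subsection{The error at one level}

At a level with accuracy $\eps$, we measure errors in a way that ignores entries of order $\eps$ and charges larger entries linearly. For $h\ge0$ and a vector or matrix $u$, define
\[
D_h(u)=\eps\,\big\|(|u|-h\eps)_+\big\|_1 ,
\]
where the absolute value and the positive part act entrywise. The following properties can be checked one entry at a time:
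\begin{align}
D_{h+h'}(u+v)&\le D_h(u)+D_{h'}(v),\label{eq:tri}\\
D_1(u+v)&\le\eps\|u\|_1+\tfrac14\|v\|^2,\label{eq:huber}\\
D_h(u)&=\max_{w}\ \eps\big(\ip wu-h\eps\|w\|_1\big).\label{eq:dual}
\end{align}
Inequality~\eqref{eq:huber} uses $\eps(|v|-\eps)\le v^2/4$. The maximum in~\eqref{eq:dual} is over $w$ with entries in $\{-1,0,1\}$, and it is attained at $w=\operatorname{sign}(u)\mathbf 1\{|u|>h\eps\}$. In particular, $w^{ss'}$ attains it for $D_6(G_{s'}-G_s)$.

\begin{lemma}\label{lem:level}
At every level $k$, with $\eps=\eps_k$, we have $\E D_{17}(M^{(k)}-M^*)\lesssim\Lambda\Delta$.
\end{lemma}

\begin{proof}
If $\eps\ge1$ the left side is zero, so assume $\eps<1$. Write
\[
x_i=(M^*_{ib_t})_{t\in[K]},\qquad y_j=(M^*_{a_sj})_{s\in[K]} .
\]
Order the rows so that their path length in $A$ is at most $V(A)$. Cut this order into consecutive blocks with sizes in $[B,2B)$. Do the same for the columns. The blocks are used only in the analysis.

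\medskip\noindent\emph{A good event.}
Let $\mathcal E$ be the event that the following all hold.
\begin{enumerate}
\item[(E1)] $|G_{st}-M^*_{a_sb_t}|\le\eps$ for all $s,t$.
\item[(E2)] $\eps|\ip w{\widehat x_i-x_i}|\le\eps^2\|w\|_1+\eta$ for every row $i$ and every test vector $w=w^{ss'}$, and likewise for the columns.
\item[(E3)] Every row block contains some $a_s$, and every column block contains some $b_t$.
\item[(E4)] $D_9(M^*_{\cdot j}-M^*_{\cdot j'})\le2D_9(y_j-y_{j'})+40\eps\Lambda/K$ for all columns $j,j'$.
\end{enumerate}
By Hoeffding's inequality, each instance of (E1) fails with probability at most $2n^{-4}$.

For (E2), condition on the anchors and on $G$, which fixes the test vectors. Then $\ip w{\widehat x_i}=q^{-1}\sum_lY_lw_{t_l}$ is an average of independent variables in $[-1,1]$ with mean $\ip w{x_i}$ and variance at most $\|w\|_1$. By (T2), except with probability $2n^{-5}$,
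\[
\eps|\ip w{\widehat x_i-x_i}|\le\eps\sqrt{10\Lambda\|w\|_1/q}+7\Lambda/q\le\eps^2\|w\|_1+\eta .
\]

For (E3), there is nothing to prove if $B=d$. Otherwise a block is missed with probability at most $e^{-KB/d}\le n^{-4}$.

For (E4), apply (T1) to the variables $(|M^*_{a_sj}-M^*_{a_sj'}|-9\eps)_+$ for $s\in[K]$.

Since $K^2\le n$ and $d\le n$, a union bound gives $\Prob(\mathcal E^c)\lesssim n^{-3}$. The quantity in the lemma is at most $1$, so it suffices to work on $\mathcal E$.

\medskip\noindent\emph{The cost controls the error.}
For a row $i$ and $s'\in[K]$, put $\delta(i,s')=D_1(x_i-x_{a_{s'}})+\eta$. Decompose
\[
\widehat x_i-G_{s'}=(\widehat x_i-x_i)+(x_i-x_{a_{s'}})+(x_{a_{s'}}-G_{s'}).
\]
Applying (E2), \eqref{eq:dual} and (E1) to the three terms shows that every test vector $w$ satisfies
\begin{equation}\label{eq:test}
\eps|\ip w{\widehat x_i-G_{s'}}|\le3\eps^2\|w\|_1+\delta(i,s').
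\end{equation}
It follows at once that
\begin{equation}\label{eq:costup}
\operatorname{cost}(i,s')\le\delta(i,s').
\end{equation}
For any $s$, using~\eqref{eq:test} with $w=w^{ss'}$ also gives
\[
\operatorname{cost}(i,s)\ \ge\ \eps\ip w{G_{s'}-G_s}-6\eps^2\|w\|_1-\delta(i,s')\ =\ D_6(G_{s'}-G_s)-\delta(i,s').
\]
By (E1), $D_1(x_{a_{s'}}-G_{s'})=0$. So~\eqref{eq:tri} yields
\begin{equation}\label{eq:costlow}
D_8(x_i-G_s)\le D_1(x_i-x_{a_{s'}})+D_6(G_{s'}-G_s)\le\operatorname{cost}(i,s)+2\delta(i,s').
\end{equation}

\medskip\noindent\emph{Comparison with an ideal matching.}
Let $\phi^*(i)$ be the least $s$ for which $a_s$ lies in the block of $i$. By (E3) this map is defined, and it takes each value at most $2B$ times. Apply~\eqref{eq:costlow} with $s=\phi(i)$ and $s'=\phi^*(i)$, then the optimality of $\phi$, and then~\eqref{eq:costup}. This gives
\[
\sum_iD_8(x_i-G_{\phi(i)})\le3\sum_i\delta(i,\phi^*(i)).
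\]

Let $I$ be a row block, and let $V_I$ be the length of the part of the path of $A$ inside $I$. Thus $\sum_IV_I\le V(A)$. Given that $I$ contains an anchor, the first such anchor is uniform on $I$ and independent of $b_1,\dots,b_K$. Also, $\E D_1(x_i-x_{i'})=D_1(M^*_i-M^*_{i'})$ for fixed $i,i'$. By~\eqref{eq:huber},
\begin{align*}
\E\Big[\mathbf 1_{\mathcal E}\sum_{i\in I}D_1(x_i-x_{a_{\phi^*(i)}})\Big]
&\le\frac1{|I|}\sum_{i,i'\in I}\Big(\eps\|A_i-A_{i'}\|_1+\tfrac14\|R_i-R_{i'}\|^2\Big)\\
&\le2B\eps V_I+\sum_{i\in I}\|R_i\|^2 .
\end{align*}
Summing over the blocks and using~\eqref{eq:params}, we find
\begin{equation}\label{eq:rows}
\E\Big[\mathbf 1_{\mathcal E}\,\frac1d\sum_iD_8(x_i-G_{\phi(i)})\Big]
\le3\Big(\frac{10\Lambda\eps}KV(A)+\|R\|^2+\eta\Big)\lesssim\Delta .
\end{equation}

The same argument applies to the columns and bounds the average of $D_8(y_j-G_{\cdot\psi(j)})$. By (E1) and~\eqref{eq:tri}, this quantity is at least $D_9(y_j-y_{b_{\psi(j)}})$. So (E4) and~\eqref{eq:params} give
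\begin{equation}\label{eq:cols}
\E\Big[\mathbf 1_{\mathcal E}\,\frac1d\sum_jD_9\big(M^*_{\cdot j}-M^*_{\cdot b_{\psi(j)}}\big)\Big]\lesssim\Delta .
\end{equation}

\medskip\noindent\emph{Combining rows and columns.}
We have
\[
M^*_{ij}-M^{(k)}_{ij}=\big(M^*_{ij}-M^*_{ib_{\psi(j)}}\big)+\big(x_i-G_{\phi(i)}\big)_{\psi(j)} .
\]
The map $\psi$ sends at most a fraction $2B/d\le10\Lambda/K$ of the columns to any one index. Hence, by~\eqref{eq:tri},
\[
D_{17}(M^*-M^{(k)})\le\frac1d\sum_jD_9\big(M^*_{\cdot j}-M^*_{\cdot b_{\psi(j)}}\big)+\frac{10\Lambda}d\sum_iD_8(x_i-G_{\phi(i)}).
\]
The lemma follows from~\eqref{eq:rows} and~\eqref{eq:cols}.
\end{proof}

\subsection{Merging the levels}

Fix an entry $(i,j)$. Call level $k$ \emph{bad} if $|M^{(k)}_{ij}-M^*_{ij}|>18\eps_k$. Level $J$ is never bad, because $\eps_J\ge1$. If neither $l$ nor $l+1$ is bad, their estimates differ by at most $18\eps_l+18\eps_{l+1}=54\eps_l$. By downward induction, $\Mh^{(l)}_{ij}=M^{(l)}_{ij}$ whenever no level from $l$ to $J$ is bad.

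If no level is bad, the final error at this entry is therefore at most $18\eps_0$. Otherwise let $k$ be the largest bad level. Then $\Mh^{(k+1)}_{ij}$ has error at most $36\eps_k$, and the remaining steps move it by at most $54\sum_{l\le k}\eps_l\le108\eps_k$. So the final error is at most $144\eps_k$. Since level $k$ is bad,
\[
\eps_k^2\le\eps_k\big(|M^{(k)}_{ij}-M^*_{ij}|-17\eps_k\big)_+ .
\]
In both cases,
\[
(\Mh_{ij}-M^*_{ij})^2\le18^2\eps_0^2+144^2\sum_{k=0}^J\eps_k\big(|M^{(k)}_{ij}-M^*_{ij}|-17\eps_k\big)_+ .
\]
Average over the entries and apply Lemma~\ref{lem:level}. As $\eps_0^2\lesssim\Lambda^2/n$ and $J+1\lesssim\Lambda$, we obtain $\E\|\Mh-M^*\|^2\lesssim\Lambda^2\Delta$. The matrix $A$ was arbitrary, so the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Planted clique reductions were applied to pairwise comparisons in~\cite{sbw}. We also use two familiar devices: hiding one clique among many, as in~\cite{kvwx}, and converting edges by rejection sampling, as in~\cite{bbh}.

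Suppose that a procedure as in the theorem exists. Let $H$ be a graph on $D$ vertices, to be tested for a planted clique of size $\kappa=\lfloor D^{1/2-\delta/2}\rfloor$. Put $d=2D$, $r=\lfloor D/\kappa\rfloor$ and $\gamma=1/(4\ell)$.

\paragraph{The test:}
Add $D$ new vertices, and make $r-1$ disjoint $\kappa$-subsets of them into cliques. Join every other pair with a new endpoint independently with probability $1/2$. Relabel all the vertices uniformly at random by $[d]$, and call the result $H'$.

Let $P_0$ and $P_1$ be the laws of $\ell$ independent Bernoulli variables with parameters $1/2$ and $1/2+\gamma$. Then $P_1\le(1+2\gamma)^\ell P_0\le2P_0$. So $2P_0-P_1$ is a probability law, and it can be sampled by rejection from $P_0$ with acceptance probability $1/2$. For each pair $i>j$, draw a list of $\ell$ outcomes from $P_1$ if $ij$ is an edge of $H'$, and from $2P_0-P_1$ otherwise. Run the procedure, answering its comparisons from these lists, and put
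\[
\widehat S_i=\{j:|\Mh_{ij}-1/2|\ge\gamma/2\}.
\]
Declare that a clique is present if, for some $i$, the original vertices in $\widehat S_i$ number at least $\kappa/2$ and span a subgraph of $H$ with edge density at least $3/4$.

\paragraph{If no clique is planted:}
By Hoeffding's inequality, the probability that $H$ has any such dense set is at most $\sum_{s\ge\kappa/2}D^s\exp(-\binom s2/8)$, which tends to zero.

\paragraph{If a clique is planted:}
Now $H'$ is $G(d,1/2)$ with $r$ uniformly random disjoint cliques $S_1,\dots,S_r$ planted, where $S_1$ is the original one. Given the cliques, the lists are independent. They have law $P_1$ inside a clique, and law $\frac12P_1+\frac12(2P_0-P_1)=P_0$ elsewhere. So the procedure sees exact samples from the comparison matrix with $M^*_{ij}=1/2+\gamma\operatorname{sign}(i-j)$ inside the cliques and $M^*_{ij}=1/2$ elsewhere.

List the cliques one after another, each in increasing order of labels, followed by the remaining items. A step within a clique has length $2\gamma/d$, and a step leaving a clique has length at most $2\kappa\gamma/d$. Hence $V(M^*)\le4r\kappa\gamma/d\le1$, and the assumed guarantee gives
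\[
\E\sum_{i,j}(\Mh_{ij}-M^*_{ij})^2\le\ell^{-2}d^{3/2-\delta}.
\]

The joint law of $(\Mh,M^*,S_1,\dots,S_r)$ is unchanged when the cliques are permuted, and $r\kappa\ge d/4$. So for a uniform $i\in S_1$, the expected sum of squared errors in row $i$ is at most $4\ell^{-2}d^{1/2-\delta}$. Each element of the symmetric difference of $\widehat S_i$ and $S_1\setminus\{i\}$ contributes at least $\gamma^2/4$ to this sum. The expected size of that difference is therefore at most $256d^{1/2-\delta}=o(\kappa)$. By Markov's inequality, the test detects the clique with probability tending to one. This contradicts the conjecture. \qed

\section{Some useful tail bounds}\label{app:tools}

\begin{enumerate}
\item[(T1)] (Chernoff.) Let $\bar Z$ be the average of $K$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. Then $\Prob(\bar Z\le\mu/2)\le e^{-K\mu/8}$. In particular, $\mu\le2\bar Z+40\Lambda/K$ with probability at least $1-n^{-5}$.

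\item[(T2)] (Bernstein.) Let $\bar Z$ be the average of $q$ independent variables in $[-1,1]$ with variances at most $v$. For every $u>0$, with probability at least $1-2e^{-u}$,
\[
|\bar Z-\E\bar Z|\le\sqrt{2vu/q}+4u/(3q).
\]

\item[(T3)] (Symmetrization and contraction~\cite[Lemma 6.3 and Theorem 4.12]{lt}.) Let $(X_l,Y_l)$, for $l\in[q]$, be i.i.d.\ with $Y_l\in[0,1]$, and let the $\xi_l$ be independent random signs. Let $f_0$ and all $f\in\mathcal F$ be $[0,1]$-valued functions on a finite set. Put $g_f(x,y)=(y-f(x))^2-(y-f_0(x))^2$. For $p\in\{1,4\}$,
\[
\E\sup_{f\in\mathcal F}\Big|\frac1q\sum_lg_f(X_l,Y_l)-\E g_f\Big|^p\lesssim
\E\sup_{f\in\mathcal F}\Big|\frac1q\sum_l\xi_l(f-f_0)(X_l)\Big|^p .
\]

\item[(T4)] (Dudley; integrate the tail bound in~\cite[Theorem 8.1.6]{vershynin}.) Let $\mathcal U\subset\mathbb R^q$ be a finite set containing $0$, with covering numbers $\mathcal N(u)$ in the normalized norm. For a vector $\xi$ of independent random signs,
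\[
\Big(\E\max_{v\in\mathcal U}|\ip\xi v|^4\Big)^{1/4}\lesssim\frac1{\sqrt q}\int_0^\infty\sqrt{\log\mathcal N(u)}\,du .
\]
\end{enumerate}

\end{document}
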